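\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cSS}{\mathcal{SS}}
\newcommand{\cF}{\mathcal{F}}

\title{Iterative Improvement in ABC-LMPC:\\
A Short Proof by Comparison with Feasible Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning model predictive control (LMPC) builds its terminal set and terminal
cost from earlier attempts at a task. The main theorem of Thananjeyan et al.\
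on their controller ABC-LMPC says that, for a stochastic nonlinear system and
a fixed start state, the expected cost is non-increasing over iterations and
converges. The arguments we know for such guarantees pass through the optimal
value of the planning problem as a function of the state. We give a proof that
never forms this function. An induction on time, whose step is one line, shows
that the closed loop costs no more than any feasible plan of length at most the
horizon. The theorem follows by taking the empty plan. The setting is the
original one: exact optimization over state feedback policies, exact safe sets,
nonnegative costs, and a cost-free robust control invariant goal. We make two
of its conventions explicit: the controller is well defined and measurable, and
the initial controller is safe and incurs no cost from the goal.
\end{abstract}

\section{Introduction}

A controller that repeats a task can use its earlier runs to plan the next one.
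In LMPC~\cite{LMPC}, each plan must end at a state from which an earlier
controller finished the task, and is charged that controller's remaining cost.
Thananjeyan, Balakrishna, Rosolia, Gonzalez, Ames and Goldberg~\cite{ABC} carry
this design to stochastic nonlinear systems with robust constraints. Their
Theorem~1 states that the expected cost from a fixed start state never
increases from one iteration to the next.

Their proof derives a decrease inequality for the optimal planning cost,
deduces convergence in probability to the goal, sums the inequality while
treating a limiting remainder, and then compares planning costs across
iterations. The shortest earlier argument we know is due to Li, Johansson,
M{\aa}rtensson and Bertsekas~\cite{rollout} and is written for deterministic
systems. It identifies the planning problem with several steps of value
iteration, shows that the iterates decrease, and quotes a comparison theorem.

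Both arguments minimize over plans first and then study the minimum. We leave
the plan as a free variable in the induction hypothesis, which can then be
applied directly to the unused part of the plan that the controller has just
chosen. This gives (1) a self-contained proof of \cite[Theorem~1]{ABC}, under
its assumptions and the two conventions of Section~\ref{sec:design}, with no
optimal value function, principle of optimality or prior convergence result,
(2) recursive feasibility and, when the cost is finite, convergence to the goal
as by-products, and (3) examples showing that the fixed start state and the
convention on the goal cannot simply be omitted.

\section{Related Work}

\noindent\textbf{Model Predictive Control:}
Rosolia and Borrelli introduced LMPC for deterministic systems~\cite{LMPC} and
treated uncertain linear systems in~\cite{sampleLMPC}. These works
and~\cite{ABC} use the classical device of deleting the first step of a plan
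and appending a terminal controller~\cite{mayne}, and so do we. That the
closed-loop cost is at most the optimal planning cost, under a decrease
condition on the terminal cost, is also known~\cite{grune}; stochastic
counterparts for average and discounted costs appear in~\cite{chatterjee,sehr}.
Reasoning about pairs of a state and a feasible plan is familiar from the
stability theory of suboptimal MPC~\cite{scokaert,allan}. We claim neither the
bound nor these devices as new. Our contribution is the organization of the
proof as one induction over all feasible plans, including short ones.

\smallskip
\noindent\textbf{Rollout and Dynamic Programming:}
The closest work is \cite[Propositions~3.1 and~3.3]{rollout}, which analyzes
deterministic LMPC as rollout with several base policies; see
also~\cite{bounds} for an operator formulation. Our
inequality~\eqref{eq:switch} is the stochastic form of
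\cite[Eq.~(18)]{rollout}. Its underlying idea, following whichever earlier
policy is best at the current state, is policy switching~\cite{chang}. Bounding
a nonnegative total cost through its finite truncations is standard in the
theory begun by Strauch~\cite{strauch}. Section~\ref{sec:discussion} compares
the proofs step by step.

\section{Problem Statement}

The system is
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t,w_t),
\end{equation}
with states in $\mathbb{R}^n$, controls in $\cU\subseteq\mathbb{R}^m$, and
i.i.d.\ disturbances with values in $\cW$. The state must remain in
$\cX\subseteq\mathbb{R}^n$ for every disturbance sequence. Let $\Pi$ be the set
of state feedback policies, that is, of measurable maps $\mathbb{R}^n\to\cU$.
For $\mu\in\Pi$, the \emph{$\mu$-successors} of $x$ are the points
$f(x,\mu(x),w)$ with $w\in\cW$. A set is \emph{$\mu$-invariant} if it contains
all $\mu$-successors of its points. The expected cost of $\pi\in\Pi$ is
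\[
J^\pi(x)=\E\Big[\sum_{t=0}^\infty C(x_t,\pi(x_t))\Bigm| x_0=x\Big]\in[0,\infty].
\]
As in the analysis of~\cite{ABC}, a goal set $\cG\subseteq\cX$ is fixed. We
keep the numbering of that paper's assumptions.

\begin{assumption}\label{a:cost}
\textbf{Costs:} $C(x,u)=0$ for $x\in\cG$, and $C(x,u)\ge\epsilon>0$ for
$x\notin\cG$.
\end{assumption}

\begin{assumption}\label{a:goal}
\textbf{Invariant Goal:} $\cG$ is $\kappa$-invariant for some state feedback
policy $\kappa$.
\end{assumption}

\section{Preliminaries}

Iteration $k$ runs a policy $\pi^k$ from a start state $x_0^k$. The policy
$\pi^0$ is an optional nominal controller.

\subsection{Safe Set}

\begin{definition}
\textbf{Safe Set:} Let $\cR^k$ consist of $x_0^k$ and all states reachable from
it under $\pi^k$ for some disturbance sequence. Put
\[
\cSS^k=\cR^k\cup\cG,\qquad \cS^j=\bigcup_{k\le j}\cSS^k .
\]
\end{definition}

The set $\cR^k$ is $\pi^k$-invariant by construction. If there is no nominal
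controller, then $\cR^0=\emptyset$.

\subsection{Value Function}

\begin{definition}
\textbf{Value Function:} Let $L^k=J^{\pi^k}$ on $\cSS^k$ and $L^k=\infty$
elsewhere. If there is no nominal controller, let $L^0=0$ on $\cG$ and
$L^0=\infty$ elsewhere. Put $V^j=\min_{k\le j}L^k$.
\end{definition}

In \cite[Section~4.2]{ABC}, $L^k$ is introduced by a recursion and then
identified with this function.

\begin{assumption}\label{a:init}
\textbf{Initial Safe Set:} $L^0$ is finite on $\cSS^0$.
\end{assumption}

For $\mu\in\Pi$ and measurable $g:\mathbb{R}^n\to[0,\infty]$, write
\[
T_\mu g(x)=C(x,\mu(x))+\E_w\big[g(f(x,\mu(x),w))\big].
\]
This operator is monotone: if $g\le g'$ at all $\mu$-successors of $x$, then
$T_\mu g(x)\le T_\mu g'(x)$. Let $J^\pi_N$ be the expected cost of the first
$N$ steps of $\pi$. Tonelli's theorem and monotone convergence give
\begin{equation}\label{eq:basic}
J^\pi_0=0,\qquad J^\pi_{N+1}=T_\pi J^\pi_N,\qquad
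J^\pi_N\uparrow J^\pi,\qquad J^\pi=T_\pi J^\pi .
\end{equation}

\section{Controller Design}\label{sec:design}

Fix a horizon $H\ge1$ and an iteration $j\ge1$, and abbreviate $\cS=\cS^{j-1}$
and $V=V^{j-1}$.

A \emph{plan} of length $h\ge0$ is a sequence $p=\mu_0\cdots\mu_{h-1}$ of
policies in $\Pi$, applied in turn. It is \emph{feasible at $x$} if, from
$x_0=x$ and for every disturbance sequence, $x_0,\dots,x_h\in\cX$ and
$x_h\in\cS$. With $T_p=T_{\mu_0}\cdots T_{\mu_{h-1}}$, its cost is
\[
T_pV(x)=\E\Big[\sum_{i=0}^{h-1}C(x_i,\mu_i(x_i))+V(x_h)\Big].
\]
In particular, the empty plan is feasible on $\cS\cap\cX$ and has cost $V$.

The \emph{controller domain} $\cF^j\subseteq\cX$ is the set of states at which
some plan of length $H$ is feasible.\footnote{The formula for the domain
in~\cite{ABC} displays only the terminal constraint. The state constraints must
hold as well for the controller to be defined.} At $x\in\cF^j$, ABC-LMPC solves
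\begin{equation}\label{eq:mpc}
\text{minimize } T_pV(x)\quad\text{over plans $p$ of length $H$ feasible at $x$},
\end{equation}
and sets $\pi^j(x)=\mu(x)$, where $\mu$ is the first policy of the chosen
minimizer. The minimizer may vary with $x$. The values of $\pi^j$ outside
$\cF^j$ are immaterial.

We state two conventions that are left informal in~\cite{ABC}.

\begin{description}
\item[(C1) Well-posedness.] The minimum in~\eqref{eq:mpc} is attained on
$\cF^j$, and $f$, $C$, $\cG$, $\kappa$, the policies $\pi^k$ and the sets
$\cSS^k$ are measurable. ``Measurable'' may mean Borel throughout or
universally measurable throughout.
\item[(C2) Nominal controller.] If one is used, it obeys the constraints,
$\cR^0\subseteq\cX$, and incurs no cost from the goal, $L^0=0$ on $\cG$.
\end{description}

Convention (C1) gives meaning to the policies and expectations above. Both
parts of (C2) are automatic without a nominal controller. The first part is
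stated in~\cite{ABC} just after Assumption~3. The second holds whenever the
closed loop stays in $\cG$ after entering it, as is asserted in the proof of
\cite[Lemma~2]{ABC}. Appendix~\ref{app:examples} shows that some such
convention is necessary, and covers an alternative one.

\section{Properties of ABC-LMPC}

Assumptions~\ref{a:cost}--\ref{a:init} and (C1)--(C2) are in force. The lemmas
concern one iteration $j\ge1$ with $\cS\subseteq\cX$; the proof of the theorem
checks this inclusion for every $j$. All proofs are in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:pad}
\textbf{Padding:} If a plan $p$ of length at most $H$ is feasible at $x$, then
some plan $\bar p$ of length $H$ is feasible at $x$ and satisfies
$T_{\bar p}V(x)\le T_pV(x)$.
\end{lemma}

Short plans therefore cannot beat the minimizer of~\eqref{eq:mpc}. The next
lemma says that they cannot beat the closed loop either.

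\begin{lemma}\label{lem:compare}
\textbf{Comparison with Feasible Plans:} The domain $\cF^j$ is
$\pi^j$-invariant, and $J^{\pi^j}(x)\le T_pV(x)$ whenever $p$ has length at
most $H$ and is feasible at $x$.
\end{lemma}

\begin{theorem}\label{thm:main}
\textbf{Iterative Improvement:} Let Assumptions~\ref{a:cost}--\ref{a:init} and
(C1)--(C2) hold, and let $x_0^j\in\cF^j$ for all $j\ge1$. Then
\begin{equation}\label{eq:main}
J^{\pi^j}(x)\le V^{j-1}(x)\qquad\text{for all } j\ge1,\ x\in\cS^{j-1}.
\end{equation}
If iterations $k<j$ start at the same state $x_0$, then
$J^{\pi^j}(x_0)\le J^{\pi^k}(x_0)$. If all iterations start at $x_0$, the
sequence $(J^{\pi^j}(x_0))_j$ is non-increasing and converges in $[0,\infty]$.
Its limit is finite if a nominal controller is used, or if~\eqref{eq:mpc} has
finite value at $x_0$ in some iteration.
\end{theorem}

Without a nominal controller the iterations begin at $1$.
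Theorem~\ref{thm:main} contains \cite[Theorem~1]{ABC}; that paper identifies
feasibility with finite planning cost, in which case the limit is finite. The
fixed start state is specified in the text of the original theorem, although
its displayed formula does not repeat it.

Our proof uses only that $C$ is nonnegative and vanishes on $\cG$. The constant
$\epsilon$ then gives convergence to the goal. Indeed,
$\epsilon\sum_t P(x_t\notin\cG)\le J^{\pi^j}(x_0)$, so a closed loop of finite
expected cost almost surely spends only finitely many steps outside $\cG$.

\section{Discussion and Future Work}\label{sec:discussion}

The proof in~\cite{rollout} has four steps: (i) a decrease inequality for the
terminal cost, (ii) the identification of the planning problem with value
iteration, (iii) an induction showing that the value iterates decrease, and
(iv) a quoted comparison theorem, whose proof is an induction on time. We keep
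(i). Step (iii) is replaced by appending one fixed policy repeatedly. The
induction behind (iv) is written out, and it now yields the result directly.
Step (ii) disappears, together with the value iterates.

Step (ii) is also the one that noise makes delicate. The value iterates are
infima over robustly feasible controls. To carry the argument over, one must be
able to integrate them and to assemble pointwise choices of controls into
measurable policies; see~\cite{shreve} for the theory this involves. The
argument of~\cite{ABC} avoids value iteration, but it still integrates the
optimal planning cost, and it invokes optimality separately within an iteration
and between iterations. Our proof invokes optimality once, at the current
state, and integrates only costs of fixed plans and policies.

Like the original theorem, ours concerns the exact controller. It does not
cover the implementation in~\cite{ABC}, which uses sampled safe sets, learned
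values and open-loop control sequences. Each of these affects
Lemma~\ref{lem:pad}, so an approximate version of that lemma would be a natural
first step toward such a guarantee.

\appendix
\section{Appendix}

\subsection{Proofs of Controller Properties}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pad}]
For $y\in\cS\setminus\cG$, take the least $k<j$ with $y\in\cSS^k$ and
$J^{\pi^k}(y)=V(y)$, and set $\sigma(y)=\pi^k(y)$. Elsewhere set
$\sigma=\kappa$. There are finitely many measurable cases, so $\sigma\in\Pi$.

For $y\in\cS\setminus\cG$, the $\sigma$-successors of $y$ lie in $\cR^k$, where
$V\le J^{\pi^k}$. Hence
\begin{equation}\label{eq:switch}
T_\sigma V(y)\le T_{\pi^k}J^{\pi^k}(y)=J^{\pi^k}(y)=V(y).
\end{equation}
For $y\in\cG$ they lie in $\cG$, where $V=L^0=0$, so $T_\sigma V(y)=0$. Outside
$\cS$ we have $V=\infty$. Thus $\cS$ is $\sigma$-invariant and
$T_\sigma V\le V$ everywhere. Since $\cS\subseteq\cX$, appending $\sigma$ to
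$p$ preserves feasibility, and $T_{p\sigma}V=T_pT_\sigma V\le T_pV$. Append
$\sigma$ until the length is $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $\pi=\pi^j$. For $x\in\cF^j$, split the minimizer chosen at $x$ as
$\mu q$, where $\mu(x)=\pi(x)$ and $q$ has length $H-1$. The plan $q$ is
feasible at every $\pi$-successor of $x$. By Lemma~\ref{lem:pad} these
successors lie in $\cF^j$, which proves invariance.

We show by induction on $N$ that $J^\pi_N(x)\le T_pV(x)$ for all $x$ and all
plans $p$ of length at most $H$ feasible at $x$. For $N=0$ the left side is
zero. For the step, Lemma~\ref{lem:pad} supplies $\bar p$, so $x\in\cF^j$. With
$\mu q$ as above,
\[
\boxed{\;J^\pi_{N+1}(x)=T_\mu J^\pi_N(x)\le T_\mu T_qV(x)
\le T_{\bar p}V(x)\le T_pV(x).\;}
\]
The first inequality is the induction hypothesis for $q$ at the successors of
$x$. The second is the optimality of $\mu q$, and the third is
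Lemma~\ref{lem:pad}. Now let $N\to\infty$ and use~\eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\cS^0\subseteq\cX$ by (C2). If $\cS^{j-1}\subseteq\cX$, then
Lemma~\ref{lem:compare} gives $\cR^j\subseteq\cF^j\subseteq\cX$, so
$\cS^j\subseteq\cX$. The lemmas therefore apply at every iteration.

Lemma~\ref{lem:compare} for the empty plan is~\eqref{eq:main}. If an iteration
$k<j$ starts at $x_0$, then $x_0\in\cSS^k$, and so
\[
J^{\pi^j}(x_0)\le V^{j-1}(x_0)\le L^k(x_0)=J^{\pi^k}(x_0).
\]
A non-increasing sequence in $[0,\infty]$ converges, with a finite limit if any
term is finite. Such a term is supplied by Assumption~\ref{a:init} when there
is a nominal controller, and by Lemma~\ref{lem:compare} when~\eqref{eq:mpc} has
finite value at $x_0$.
\end{proof}

\subsection{Role of the Start State and the Goal Convention}\label{app:examples}

The following examples explain how the statement must be read. They are not
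used in the proof.

\paragraph{Start State:}
Take $\cX=\{0,1\}$, $\cG=\{0\}$, $f\equiv0$, and cost $1$ outside $\cG$. Both
states lie in every controller domain. An iteration started at $0$ costs $0$,
and a later one started at $1$ costs $1$. Costs from unrelated start states
therefore need not decrease.

\paragraph{Goal Convention:}
Let $\cX=\{a,b,c,g_0,g_1,g_2\}$, $\cG=\{g_0,g_1,g_2\}$, $\cU=\{0,1,2\}$ and
$H=1$, and let $w$ be uniform on $\cW=[0,1]$. Costs and successors are as
follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
State & Cost & $u=0$ & $u=1$ & $u=2$\\
\midrule
$a$   & 1 & $c$ if $w\le\frac12$, else $g_0$ & $g_1$ & $g_1$\\
$b$   & 1 & $g_0$ & $g_0$ & $g_0$\\
$c$   & 4 & $g_0$ & $g_0$ & $g_0$\\
$g_0$ & 0 & $g_0$ & $g_0$ & $g_0$\\
$g_1$ & 0 & $b$ if $w=0$, else $g_1$ & $a$ & $g_2$\\
$g_2$ & 0 & $c$ & $g_2$ & $g_2$\\
\bottomrule
\end{tabular}
\end{center}
Take $\kappa\equiv2$, $\pi^0\equiv0$ and start state $a$. Then
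$\cSS^0=\cX\setminus\{b\}$, and $L^0$ takes the values $3,4,0,0,4$ at
$a,c,g_0,g_1,g_2$. Every hypothesis holds except that $L^0$ vanishes on $\cG$.
From $a$, the policy $\pi^1$ moves to $g_1$, at planning cost $1<3$. At $g_1$
the control $0$ violates the robust terminal constraint, so $\pi^1$ returns to
$a$, at planning cost $3<4$. Hence $J^{\pi^1}(a)=\infty$, whereas
$J^{\pi^0}(a)=3$.

One may instead read~\cite{ABC} as taking each whole safe set $\cSS^k$ to be
$\pi^k$-invariant. Theorem~\ref{thm:main} then holds without the condition
$L^0=0$ on $\cG$. In the proof of Lemma~\ref{lem:pad}, define
$\sigma(y)=\pi^k(y)$ by the same rule for all $y\in\cS$. The successors of $y$
lie in $\cSS^k$, so~\eqref{eq:switch} holds on all of $\cS$, and the rest is
unchanged.

\end{document}
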